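# Sharp delay laws for Golub–Kahan posterior approximation with multiple eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

Li's quotient-space Golub–Kahan method approximates a Gaussian posterior in a Krylov subspace generated by the data. We show that in exact arithmetic it cannot converge on separable problems with two equal factors of rank at least two, a class that includes the deblurring model on which it was tested. Small errors in the iteration can supply the missing directions, and we determine how many steps this takes.

We assume full reorthogonalization, data drawn from the Bayesian model, and errors of size $\varepsilon$ per step. Let $\mu_r$ be the $r$th eigenvalue of the prior-preconditioned Hessian, and let $L=\log(\mu_r/\varepsilon)$ be large compared with the logarithm of the data-space dimension. Suppose that there are sufficiently many distinct eigenvalues, proportional to $e^{-aj}$ and each of multiplicity $b$, with $a>0$ and $b\ge2$ fixed. With high probability, capturing the leading $r=bs$ directions takes $r+(1+o(1))\sqrt{b(b-1)L/a}$ steps under Gaussian errors, and $r+(1+o(1))\sqrt{2(b-1)L/a}$ steps under the most favourable errors. Over spectra with $\mu_j\le\mu_r(r/j)^p$ for $j>r\ge2$, the worst case in sufficiently high dimension is $(1+o(1))(r-1)L/(p\log L)$ steps. Gaussian errors attain this count, and no errors of the same size improve it.

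## 1 Introduction

Many problems in imaging and tomography lead, after discretization, to the model

$$
y=Gx+\eta,\qquad \eta\sim\mathcal N(0,\Gamma),\qquad x\sim\mathcal N(0,\lambda^{-1}\Sigma), \tag{1.1}
$$

where $G\in\mathbb R^{m\times n}$, the covariances are positive definite, and $x$ and $\eta$ are independent. With $H=G^\top\Gamma^{-1}G$, the posterior $\pi$ is Gaussian with covariance $C_\lambda=(H+\lambda\Sigma^{-1})^{-1}$. The optimal rank-$r$ update of the prior covariance uses the $r$ leading generalized eigenvectors of $(H,\Sigma^{-1})$, which span the *likelihood-informed subspace* (LIS) [2].

Golub–Kahan methods replace the LIS by a Krylov subspace started from $y$, and need no factorization of $\Sigma$ [3]. Li [1] formulates this iteration in the data space as the quotient-space Golub–Kahan bidiagonalization (Q-GKB) and gives a posteriori error bounds. He proves that Q-GKB finds at most one direction in each eigenspace, and argues that this suffices because eigenvalues are usually simple. In his deblurring experiment, the Q-GKB variances converge only slightly later than the LIS variances.

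The symmetry of that experiment, however, forces multiple eigenvalues, so the exact iteration cannot converge to the posterior. Any convergence must come from errors that break the symmetry. An a priori guarantee for Q-GKB must therefore depend on the size of these errors, and must deteriorate as they become smaller. We determine this dependence.

It has long been observed that rounding lets the Lanczos method find further copies of a multiple eigenvalue [4], although this is usually unreliable for high multiplicities [5, §14.2]. In exact arithmetic, van der Sluis and van der Vorst [6] analyzed the stagnation caused by a close pair, and Kuijlaars [7] described which eigenvalues are found under a separation assumption.

The closest quantitative result is due to Meyer, Musco and Musco [8]. They show that a small random perturbation makes single-vector Krylov methods effective for low-rank approximation of any matrix. At fixed accuracy, their step count is of order $rL$ in our notation. Perturbations and small blocks are studied further in [9, 10], and [11] obtains sharp gap dependence for the cluster robustness of small-block Lanczos. We are not aware of earlier upper and lower bounds on the step count of the perturbed iteration that agree in the leading constant.

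We obtain three results. The last two assume full reorthogonalization and data from (1.1), and hold with high probability.

- For separable problems with equal factors, we bound the error of exact Q-GKB from below, uniformly in the data and the number of steps.
- When the distinct eigenvalues are separated and well above the error level, we give a recursion that determines the delay relative to the LIS, up to an explicit margin. It covers Gaussian errors, and a simpler rule covers the most favourable bounded errors. The multiplicities may be arbitrary, provided the last eigenvalue sought has the largest multiplicity among those sought.
- For $L$ large compared with the logarithm of the dimension, we evaluate the delay for three families of spectra. For geometric decay with fixed multiplicity, it is additive and of order $\sqrt L$. For algebraic decay with arbitrary leading eigenvalues, the worst-case step count is of order $rL/\log L$. The leading constants are exact.

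Section 2 treats exact arithmetic, and Section 3 introduces the iteration with errors. Section 4 proves the delay law, Section 5 applies it, and Section 6 concludes.

## 2 Multiple eigenvalues in the data space

Let $M=G\Sigma G^\top$ and $d=\operatorname{rank}G$. The data space of [1] is the quotient of $\mathbb R^m$ by the null space of $M$, with the $M$-inner product. The map $[v]\mapsto\Sigma^{1/2}G^\top v$ identifies it isometrically with the range of $A=\Sigma^{1/2}H\Sigma^{1/2}$. We regard this range as $\mathbb R^d$.

On this space, $A$ has eigenvalues $\mu_1\ge\dots\ge\mu_d>0$. Denote the distinct eigenvalues by $\nu_1>\dots>\nu_t$, their multiplicities by $b_j$, and their spectral projectors by $\Pi_j$. Set $\nu_{t+1}=0$. *Level $j$* is the set of indices $i$ with $\mu_i=\nu_j$.

In these coordinates, Q-GKB is the Lanczos process for $A$ started from $\hat y=\Sigma^{1/2}G^\top\Gamma^{-1}y$ [1, Appendix A]. Let $P_k$ be the orthogonal projector onto
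$\mathcal K_k(A,\hat y)=\operatorname{span}\{\hat y,A\hat y,\dots,A^{k-1}\hat y\}$.
The approximate posterior $\widehat\pi_k$ is Gaussian with covariance

$$
\widehat C_\lambda^{(k)}=\Sigma^{1/2}(P_kAP_k+\lambda I)^{-1}\Sigma^{1/2}. \tag{2.1}
$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the generalized eigenvalues of $(A+\lambda I,\,P_kAP_k+\lambda I)$. The Förstner distance $d_F=d_F(C_\lambda,\widehat C_\lambda^{(k)})$ and the Kullback–Leibler divergence satisfy

$$
d_F^2=\sum_i\log^2\sigma_i,\qquad
D_{\rm KL}(\widehat\pi_k\|\pi)\ge\frac12\sum_i(\sigma_i-1-\log\sigma_i).
$$

The next lemma applies to any subspace. Its upper bound is that of [1, §4.2].

**Lemma 2.1.** *Let $P_k$ in (2.1) be any orthogonal projector, and let $\theta_1\ge\theta_2\ge\cdots$ be the nonzero eigenvalues of $(I-P_k)A(I-P_k)$. Then $\sigma_i\ge1+\theta_i/\lambda$, and*

$$
d_F\le\|A-P_kAP_k\|_F/\lambda .
$$

*Proof.* For $w$ in the null space of $P_k$, the Rayleigh quotient of the pencil is $1+w^\top Aw/(\lambda\|w\|^2)$. The first claim follows from the Courant–Fischer theorem. For the second, put $Z=A-P_kAP_k$. Since $\log^2u\le u+u^{-1}-2$,

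$$
d_F^2\le\operatorname{Tr}\big[Z(P_kAP_k+\lambda I)^{-1}Z(A+\lambda I)^{-1}\big]\le\|Z\|_F^2/\lambda^2. \qquad\blacksquare
$$

For separable problems, this gives an error that no number of steps removes.

**Proposition 2.2.** *Let $G=G_1\otimes G_1$, $\Sigma=\Sigma_1\otimes\Sigma_1$ and $\Gamma=\varsigma^2I$. Let $\tau_1,\tau_2,\dots$ be the nonzero eigenvalues of $\varsigma^{-1}G_1\Sigma_1G_1^\top$. In exact arithmetic, for every $y$ and $k$,*

$$
d_F^2\ge\sum_{i<j}\log^2\Big(1+\frac{\tau_i\tau_j}\lambda\Big),\qquad
D_{\rm KL}(\widehat\pi_k\|\pi)\ge\frac12\sum_{i<j}\Big[\frac{\tau_i\tau_j}\lambda-\log\Big(1+\frac{\tau_i\tau_j}\lambda\Big)\Big].
$$

*Proof.* The eigenvalues of $A$ are the products $\tau_i\tau_j$ over ordered pairs. If $q\ge1$ pairs with $i<j$ have product $\nu_h$, then $b_h\ge2q$. Every Krylov subspace lies in the span of the vectors $\Pi_h\hat y$. Its orthogonal complement therefore contains at least $b_h-1\ge q$ dimensions of this eigenspace. By interlacing, the $\theta_i$ dominate the ordered list of products $\tau_i\tau_j$ with $i<j$. Now apply Lemma 2.1. ∎

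**Remark 2.3.** The deblurring model in [1, §5.2] has a Gaussian point spread function, the same grids in both directions, a prior $\Sigma_1\otimes\Sigma_1$, and white noise. With the same quadrature in both directions, it satisfies Proposition 2.2. Thus the eigenvalues reported there as simple cannot all be simple in the exact model. The lower bound on the divergence grows like $\varsigma^{-2}$ as the noise decreases.

## 3 The Q-GKB iteration with errors

### 3.1 Error models and capture time

The covariance formula in [1] relies on an orthonormal basis, so we study the fully reorthogonalized iteration

$$
q_1=\frac{\hat y}{\|\hat y\|},\qquad
q_{k+1}=\frac{(I-P_k)(Aq_k+f_k)}{\|(I-P_k)(Aq_k+f_k)\|},\qquad
P_k=\sum_{i\le k}q_iq_i^\top. \tag{3.1}
$$

If a denominator vanishes, the iteration stops and $P_k$ remains constant. The covariance is still defined by (2.1). For $\varepsilon>0$, we consider two models.

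- *Bounded errors:* $\|f_k\|\le\varepsilon$, and the errors may depend arbitrarily on $A$ and $y$. This includes every fixed perturbation of $A$ of norm at most $\varepsilon$.
- *Gaussian errors:* the $f_k$ are independent $\mathcal N(0,\varepsilon^2I/d)$ vectors, independent of $y$.

From now on, $y$ is drawn from (1.1). Hence $\hat y=\psi(A)\xi$ with $\xi\sim\mathcal N(0,I)$ and $\psi(u)=(u+u^2/\lambda)^{1/2}$. We often use that $\psi(u)$ increases and $\psi(u)/u$ decreases.

Suppose $\mu_r>\mu_{r+1}$, and let $\Pi$ project onto the leading $r$ eigenvectors of $A$. Its range is the LIS in our coordinates. Define the *capture time*

$$
K_r=\min\{k:\ \|(I-P_k)\Pi\|_2\le\tfrac12\},
$$

with $\min\emptyset=\infty$, and call $K_r-r$ the *delay*. Let $K_r^{\min}$ be the smallest capture time over all sequences of bounded errors.

Fix a parameter $R\ge\max\{d,20\}$, which controls the failure probability. Call level $j$ *resolved* if

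$$
\nu_{j+1}\le(1-1/R)\nu_j\quad\text{and}\quad\nu_j\ge R^8\varepsilon .
$$

The next lemma represents (3.1) as an exact Lanczos process. It combines a backward-error argument going back to Paige [12], the Gaussian invariance used by Trotter [13], and Minami's estimate [14, 15]. The proof is in Appendix A.

**Lemma 3.1.** *In either model, the iteration can be realized so that the following holds on an event of probability at least $1-20/R$. There is a symmetric $E$ with $\|E\|_F\le R\varepsilon$ such that $P_k$ projects onto $\mathcal K_k(A+E,\hat y)$ for all $k$. Let $(\tilde\mu_i,z_i)$ be orthonormal eigenpairs of $A+E$ in decreasing order, and put $\omega_i=z_i^\top\hat y$.*

*(a) For all $i$, we have $|\tilde\mu_i-\mu_i|\le R\varepsilon$ and $|\omega_i|\le R\,\psi(\mu_i+2R\varepsilon)$.*

*(b) For Gaussian errors, $|\tilde\mu_i-\tilde\mu_h|\ge R^{-6}\varepsilon$ for $i\ne h$, and $|\omega_i|\ge R^{-3}\psi(\mu_i)$ whenever $\mu_i\ge4R\varepsilon$.*

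*(c) For bounded errors, the event depends only on $y$. On it, $\|\Pi_j\hat y\|\ge R^{-2}\psi(\nu_j)$ for all $j$, and (a) holds for every symmetric $E$ with $\|E\|_F\le R\varepsilon$. If levels $1,\dots,j$ are resolved, some index $i$ in level $j$ satisfies $|\omega_i|\ge R^{-3}\psi(\nu_j)$.*

We call this the *regular event*. All remaining arguments are deterministic on it. We first relate the capture time to the covariance error.

**Proposition 3.2.** *Let $\mu_r>\mu_{r+1}$ and $\tau=(\sum_{i>r}\mu_i^2)^{1/2}$. On the regular event,*

$$
d_F\ge\log\Big(1+\frac{\mu_r}{4\lambda}\Big)\quad\text{for }k<K_r,\qquad
d_F\le\frac{3(\tau+R\varepsilon)}\lambda\quad\text{for }k>K_r .
$$

*Proof.* If $k<K_r$, then $\theta_1\ge\mu_r\|(I-P_k)\Pi\|_2^2\ge\mu_r/4$, and Lemma 2.1 applies.

If $k>K_r$, the range of $P_{k-1}\Pi$ makes angles of at most $30^\circ$ with the LIS. It is therefore the range of $\Pi+Y$, where $Y=(I-\Pi)Y\Pi$ and $\|Y\|_2\le1/\sqrt3$. From $(I-P_k)(A+E)(\Pi+Y)=0$ we obtain

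$$
\|(I-P_k)A\Pi\|_F\le(\tau+2R\varepsilon)/\sqrt3 .
$$

Combine this with $\|A(I-\Pi)\|_F=\tau$, the inequality $\|A-P_kAP_k\|_F\le\sqrt2\,\|(I-P_k)A\|_F$, and Lemma 2.1. ∎

When $\mu_{r+1}\le\lambda$, the rank-$r$ LIS error is at least $\tau\log2/\lambda$. Thus, one step after capture, Q-GKB matches it up to a constant factor and the term $3R\varepsilon/\lambda$.

### 3.2 Interpolation criteria

Let $T=\{1,\dots,r\}$ and $T\subsetneq S\subseteq\{1,\dots,d\}$. For each index $i$, define

$$
V_i=\log|\omega_i|+\sum_{h\in S\setminus\{i\}}\log\frac{|\tilde\mu_i-\tilde\mu_h|}{\mu_h}\in[-\infty,\infty). \tag{3.2}
$$

These numbers bound the capture time from both sides. The upper bound uses Lagrange polynomials, as in classical Lanczos estimates [16]. The lower bound uses the dual construction by divided differences.

**Lemma 3.3.** *Suppose that $\mu_{r+1}\le(1-1/R)\mu_r$ and $\mu_r\ge R^8\varepsilon$. Suppose also that each $P_k$ projects onto $\mathcal K_k(A+E,\hat y)$, where $E$ is symmetric and $\|E\|_2\le R\varepsilon$.*

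*(a) If $\min_{h\in S\setminus T}V_h>\min_{i\in T}V_i+\log R$, then $K_r\ge|S|$.*

*(b) If $\min_{i\in T}V_i>\max_{h\notin S}V_h+4\log R$, then $K_r\le|S|$.*

*Proof.* Put $k=|S|$, and let $\widetilde\Pi$ project onto the span of $z_1,\dots,z_r$. The Davis–Kahan theorem gives

$$
\|\Pi-\widetilde\Pi\|_2\le\frac{R\varepsilon}{\mu_r/R-R\varepsilon}\le2R^{-6}.
$$

(a) Let $i$ minimize $V_i$ over $T$. If $V_i=-\infty$, then $\omega_i=0$ or two eigenvalues indexed by $T$ coincide. The range of $\widetilde\Pi$ then contains an eigenvector orthogonal to $\hat y$, so $K_r=\infty$. Otherwise, define

$$
w=\sum_{h\in S}\frac{z_h}{\omega_h\prod_{g\in S\setminus\{h\}}(\tilde\mu_h-\tilde\mu_g)} .
$$

For a polynomial $\varphi$, the number $w^\top\varphi(A+E)\hat y$ is its divided difference on $k$ nodes. It vanishes if $\deg\varphi\le k-2$, so $P_{k-1}w=0$.

The modulus of the coefficient of $z_h$ is proportional to $\mu_he^{-V_h}$. For $h\in S\setminus T$, it is at most $1/R$ times that of $z_i$. Hence $\|(I-\widetilde\Pi)w\|^2\le\|w\|^2/R$, which gives $\|\Pi w\|>\|w\|/2$. Therefore $K_r>k-1$.

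(b) For $i\in T$, let $\varphi_i(u)=\prod_{g\in S\setminus\{i\}}(u-\tilde\mu_g)/(\tilde\mu_i-\tilde\mu_g)$. The range of $P_k$ contains

$$
\frac{\varphi_i(A+E)\hat y}{\omega_i}=z_i+\sum_{h\notin S}\beta_{hi}z_h,\qquad
|\beta_{hi}|=\frac{\mu_i\,e^{V_h-V_i}}{|\tilde\mu_i-\tilde\mu_h|}.
$$

Since $|\tilde\mu_i-\tilde\mu_h|\ge\mu_i/(2R)$, we have $|\beta_{hi}|\le R^{-2}$. Thus $\|(I-P_k)\widetilde\Pi\|_F\le1/R$, and $K_r\le k$. ∎

## 4 The delay law

Fix $s<J\le t$, and assume that levels $1,\dots,J$ are resolved. We seek the first $s$ levels. Assume that $b:=b_s=\max_{j\le s}b_j\ge2$, and put

$$
r=b_1+\dots+b_s,\qquad L=\log(\nu_s/\varepsilon).
$$

A *profile* is a list of integers with $c_j=b_j$ for $j\le s$ and $1\le c_j\le b_j$ for $s<j\le J$. It specifies how many directions of each level are found. Define

$$
N=\sum_{s<j\le J}c_j,\qquad F_j=\sum_{j<i\le J}c_i\log\frac{\nu_j}{\nu_i}.
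$$

Informally, each further copy of $\nu_j$ must be amplified from relative size about $e^{-L}$. A step spent on a smaller eigenvalue $\nu_i$ amplifies it by $\nu_j/\nu_i$. This suggests the backward recursion

$$
c_j=\min\{b_j,\ 1+\lfloor F_j/L\rfloor\},\qquad j=J,J-1,\dots,s+1, \tag{4.1}
$$

with capture occurring when $F_s$ reaches $(b-1)L$. The theorem proves this up to the margin

$$
\Delta=\kappa+\bar c\,\Big(\log\frac{\nu_s}{\nu_J}+20\log R\Big),
$$

where

$$
\bar c=\max_{j\le J}c_j,\qquad
\kappa=\max_{j\le J}\sum_{i\le J,\ i\ne j}c_i\log\frac{\max(\nu_i,\nu_j)}{|\nu_i-\nu_j|}.
$$

**Theorem 4.1 (Delay law).** *Under these assumptions, the following statements hold on the regular event for every profile.*

*(a) For Gaussian errors, $K_r\ge r+N$ if $F_s\le(b-1)L-\Delta$ and $F_j\ge(c_j-1)L$ for all $s<j\le J$.*

*(b) For Gaussian errors, $K_r\le r+N$ if $F_s\ge(b-1)L+\Delta$ and $F_j\le c_jL$ for all $s<j\le J$ with $c_j<b_j$.*

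*(c) Suppose $c_j=1$ for all $s<j\le J$. Then $K_r^{\min}\ge r+N$ if $F_s\le(b-1)L-\Delta$, and $K_r^{\min}\le r+N$ if $F_s\ge(b-1)L+\Delta$.*

The profile (4.1) satisfies the conditions on $F_j$, $j>s$, in both (a) and (b). For this profile, the theorem compares $K_r$ with $r+N$ whenever $|F_s-(b-1)L|\ge\Delta$.

*Proof.* Let $S$ contain $c_j$ indices from each level $j\le J$, so that $|S|=r+N$. Put $L_j=\log(\nu_j/\varepsilon)$ and $W=\log(\nu_s/\nu_J)$.

We first estimate (3.2). If $h\in S$ and $i$ lie in different levels, then $|\mu_i-\mu_h|\ge R^7\varepsilon$. Replacing $|\tilde\mu_i-\tilde\mu_h|$ by $|\mu_i-\mu_h|$ in all such terms changes $V_i$ by at most $1$. For $i$ in level $j\le J$, the resulting terms sum to a number in $[F_j-\kappa,F_j]$.

Let $c'$ be the number of elements of $S\setminus\{i\}$ in level $j$. Their perturbed eigenvalues are at distance at most $2R\varepsilon$ from $\tilde\mu_i$, and at distance at least $R^{-6}\varepsilon$ for Gaussian errors. With the bounds on $\omega_i$ from Lemma 3.1, we obtain

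$$
-\kappa-6(c'+1)\log R\ \le\ V_i-\big[\log\psi(\nu_j)+F_j-c'L_j\big]\ \le\ 6(c'+1)\log R. \tag{4.2}
$$

The upper bound holds in both error models. Likewise, in both models an index $h$ in a level beyond $J$ satisfies

$$
V_h\le\log\psi(\nu_s)+6\log R. \tag{4.3}
$$

For $s<j\le J$, we also have $L-W\le L_j\le L$ and $e^{-W}\psi(\nu_s)\le\psi(\nu_j)\le\psi(\nu_s)$.

(a) For $h\in S\setminus T$ and $i$ in level $s$, the hypotheses and (4.2) give

$$
V_h\ge\log\psi(\nu_s)-W-\kappa-6\bar c\log R,\qquad
V_i\le\log\psi(\nu_s)-\Delta+6\bar c\log R.
$$

Thus $V_h-V_i\ge8\bar c\log R$, and Lemma 3.3(a) applies.

(b) For $j\le s$, we have $F_j\ge F_s+b\log(\nu_j/\nu_s)$ and $b_j\le b$. Hence

$$
F_j-(b_j-1)L_j\ge F_s-(b-1)L\ge\Delta .
$$

For $i\in T$ and $h\notin S$, (4.2) and (4.3) now give

$$
V_i\ge\log\psi(\nu_s)+\Delta-\kappa-6\bar c\log R,\qquad
V_h\le\log\psi(\nu_s)+\bar cW+6(\bar c+1)\log R .
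$$

The difference is at least $(8\bar c-6)\log R\ge10\log R$, and Lemma 3.3(b) applies.

(c) For the lower bound, fix any bounded errors. In each level $s<j\le J$, choose the index supplied by Lemma 3.1(c). For this index $c'=0$, so the lower bound in (4.2) remains valid. The proof of (a) then applies unchanged.

For the upper bound, choose an orthonormal eigenbasis $(z_i)$ of $A$ as follows. Within each level $j\le s$, all coordinates of $\hat y$ are equal. Within each later level only one coordinate is nonzero, and for $j\le J$ we put that index in $S$. Set

$$
E=\sum_{i\le r}\varepsilon(1-i/d)\,z_iz_i^\top,\qquad f_k=Eq_k .
$$

These errors are bounded, and (3.1) generates the Krylov subspaces of $A+E$. The eigenvalues indexed by $T$ are at least $\varepsilon/d$ apart, and $|\omega_i|\ge R^{-3}\psi(\mu_i)$ on $T$ by Lemma 3.1(c). So (4.2) holds on $T$. An index $h\notin S$ in a level $j\le J$ has $\omega_h=0$, and hence $V_h=-\infty$. The proof of (b) now applies without any condition on $F_j$ for $j>s$. ∎

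## 5 Step counts for three families of spectra

### 5.1 Geometric decay

We begin with $b$ identical, uncoupled copies of a severely ill-posed problem.

**Theorem 5.1.** *Fix $a>0$ and an integer $b\ge2$. Let $\nu_j=\nu_1e^{-a(j-1)}$ and $b_j=b$ for $j\le t$, and put $r=bs$ and $L=\log(\mu_r/\varepsilon)$. There is $C=C(a,b)$ such that, if*

$$
R\ge C,\qquad L\ge C\log R,\qquad t\ge s+\sqrt{2bL/a},
$$

*then on the regular event*

$$
\Big|K_r-r-\sqrt{b(b-1)L/a}\Big|\le C\Big(1+\frac{\log R}{\sqrt L}\Big)\quad\text{for Gaussian errors},
$$

*and*

$$
\Big|K_r^{\min}-r-\sqrt{2(b-1)L/a}\Big|\le C\Big(1+\frac{\log R}{\sqrt L}\Big).
$$

*Proof.* Take $J=s+v$ with $1\le v\le v_0:=\lceil\sqrt{2bL/a}\rceil$. For every profile,

$$
\kappa\le-2b\sum_{i\ge1}\log(1-e^{-ai}),\qquad \log(\nu_s/\nu_J)\le av_0 .
$$

Hence $\Delta\le\Delta_0:=C_1(\sqrt L+\log R)$, with $C_1=C_1(a,b)$. For large $C$, all these levels are resolved and $a\le\Delta_0\le L/2$.

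Put $\gamma(u)=\min\{b,1+\lfloor u/L\rfloor\}$. The profile (4.1) has $N=N_v$ and $F_s=\phi_v$, where

$$
N_0=\phi_0=0,\qquad N_{i+1}=N_i+\gamma(\phi_i),\qquad\phi_{i+1}=\phi_i+aN_{i+1}.
$$

In particular, $\phi_{v_0}\ge av_0^2/2\ge bL$. The recursion implies

$$
a(N_{i+1}^2-N_i^2)=2\gamma(\phi_i)(\phi_{i+1}-\phi_i)-a\gamma(\phi_i)^2 .
$$

Sum over $i<v$, and let $\Theta(\phi)=\int_0^\phi\gamma(u)\,du$. The sum $\sum\gamma(\phi_i)(\phi_{i+1}-\phi_i)$ is a lower Riemann sum for $\Theta(\phi_v)$. Its mesh is at most $aN_v$, so its error is at most $(b-1)aN_v$. Also, $\sum\gamma(\phi_i)^2\le bN_v$. Therefore $0\le2\Theta(\phi_v)/a-N_v^2\le3bN_v$, and

$$
N_v\le\sqrt{2\Theta(\phi_v)/a}\le N_v+3b/2. \tag{5.1}
$$

Let $D=\sqrt{b(b-1)L/a}$. Then $2\Theta((b-1)L)/a=D^2$, and $\Theta$ is increasing and $b$-Lipschitz.

Apply Theorem 4.1(b) with the least $v$ such that $\phi_v\ge(b-1)L+\Delta_0$. Apply Theorem 4.1(a) with the largest $v$ such that $\phi_v\le(b-1)L-\Delta_0$. Using (5.1) at $v-1$ and $v+1$, respectively, and $N_{i+1}-N_i\le b$, we obtain

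$$
\sqrt{D^2-2b\Delta_0/a}-5b/2\ \le\ K_r-r\ \le\ \sqrt{D^2+2b\Delta_0/a}+b .
$$

This proves the first claim. The second follows from Theorem 4.1(c), where $N=v$ and $F_s=av(v+1)/2$. ∎

If $\log R\le\sqrt L$, both delays are determined to within a bounded number of steps, uniformly in $r$. For double eigenvalues they agree to this accuracy, so Gaussian errors are essentially the most favourable ones. For larger $b$, their delay is longer by the asymptotic factor $\sqrt{b/2}$, because they also cause steps to be spent on copies of unwanted eigenvalues.

The theorem also determines the covariance error at a given step.

**Corollary 5.2.** *For the same spectrum and Gaussian errors, put $L'=\log(\mu_k/\varepsilon)$ and*

$$
\rho_k=\mu_k\exp\sqrt{(1-1/b)\,aL'}.
$$

*There is $C'=C'(a,b)$ such that, if $R\ge C'$, $L'\ge C'\log^2R$, $d\ge k+C'\sqrt{L'}$ and $C'\rho_k\le\min\{\lambda,\mu_1\}$, then on the regular event*

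$$
\frac{\rho_k}{C'\lambda}\le d_F(C_\lambda,\widehat C_\lambda^{(k)})\le\frac{C'\rho_k}\lambda .
$$

*Proof.* Let $D'=\sqrt{b(b-1)L'/a}$ and $s_\pm=\lfloor(k-D')/b\rfloor\pm M_0$, where $M_0$ is a positive integer. Then $\nu_{s_\pm}=\rho_ke^{O(M_0)}$, so

$$
\log(\nu_{s_\pm}/\varepsilon)=L'+O(\sqrt{L'}+M_0).
$$

If $C'$ is large in terms of $M_0$, then $s_-\ge1$ and Theorem 5.1 applies to both levels. It gives $K_{bs_\pm}=k\pm bM_0+O(1)$, with a constant independent of $M_0$. Choose $M_0$ so that $K_{bs_-}<k<K_{bs_+}$. The claim follows from Proposition 3.2, since the tail norm after level $s_-$ is $O(\nu_{s_-})$ and $R\varepsilon\le\mu_k$. ∎

The rank-$k$ LIS error is of order $\mu_k/\lambda$. In this range, Q-GKB therefore loses precisely the factor $\exp\sqrt{(1-1/b)aL'}$, up to constants. The loss grows as $\varepsilon$ decreases.

### 5.2 Gaussian blur on a square

Consider the heat semigroup on a square with reflecting boundary, with white prior and white noise, truncated to $\sqrt d\times\sqrt d$ cosine modes. This is an explicitly diagonalizable analogue of Li's deblurring model. Its eigenvalues are

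$$
\mu_1e^{-a(i^2+j^2)},\qquad0\le i,j<\sqrt d. \tag{5.2}
$$

The second level is double, so exact Q-GKB never captures the three-dimensional LIS.

Let $Q(X)$ count the integers in $[0,X]$ that are sums of two squares. Landau's theorem [17] states that $Q(X)\sim c_{\rm LR}X/\sqrt{\log X}$, where $c_{\rm LR}=0.7642\ldots$ is the Landau–Ramanujan constant.

**Theorem 5.3.** *Fix $a>0$ in (5.2). Let $L=\log(\mu_3/\varepsilon)\to\infty$ with $d\ge L$ and $\log d=o(L)$. With probability tending to one, both $K_3$ under Gaussian errors and $K_3^{\min}$ equal*

$$
(1+o(1))\Big(\frac{2c_{\rm LR}L}a\Big)^{1/2}\Big(\frac{\log L}2\Big)^{-1/4}.
$$

*Proof.* Take $R=d$ and $s=b=2$. Let $X$ be the large solution of $ac_{\rm LR}X^2=2L\sqrt{\log X}$. The claimed count is asymptotic to $Q(X)$.

Label the levels by the sums of two squares $u=i^2+j^2$. For fixed $0\le\alpha<\beta$, Landau's theorem and partial summation give

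$$
Q(\beta X)\sim\beta Q(X),\qquad a\sum_{\alpha X<u\le\beta X}(u-\alpha X)\sim(\beta-\alpha)^2L. \tag{5.3}
$$

For large $L$, all levels with $u\le2X$ are present and resolved. Every profile on them with $\bar c=2$ has $\Delta=O(X+\log d)=o(L)$.

Fix $0<\delta<1/10$. First take $c_j=1$ for $2\le u\le(1-\delta)X$. Then $F_s\sim(1-\delta)^2L$. Theorem 4.1(a) and (c) bound both capture times from below by $(1-\delta-o(1))Q(X)$.

Next take $c_j=\min\{b_j,2\}$ for $2\le u\le2\delta X$, and $c_j=1$ for $2\delta X<u\le(1+\delta)X$. By (5.3),

$$
(1+\delta)^2-o(1)\le F_s/L\le(1+\delta)^2+4\delta^2+o(1)<2 .
$$

Levels in the first range therefore have $F_j<2L$. Levels in the second have $F_j\le((1-\delta)^2+o(1))L<L$. Theorem 4.1(b) gives $K_3\le(1+3\delta+o(1))Q(X)$.

Finally, Theorem 4.1(c), with $c_j=1$ for $2\le u\le(1+\delta)X$, gives $K_3^{\min}\le(1+\delta+o(1))Q(X)$. Let $\delta\to0$. ∎

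### 5.3 Algebraic decay

We finally allow clusters of up to $b$ eigenvalues, with no assumption on the gaps within a cluster. Specifically, assume

$$
\mu_j\le\mu_i\Big(\frac{i+b-1}j\Big)^p\qquad\text{for }i\le r,\quad j\ge i+b. \tag{5.4}
$$

This includes the spectrum $j^{-p}$ with every eigenvalue repeated $b$ times. For $b=r$, it includes every spectrum with $\mu_j\le\mu_r(r/j)^p$ for $j>r$.

**Theorem 5.4.** *Fix $p>0$. There is $C=C(p)$ such that the following statements hold on the regular event whenever $2\le b\le r<d$, $R\ge Cd$ and $L=\log(\mu_r/\varepsilon)\ge C\log R$.*

*(a) Assume (5.4) and $\mu_{r+1}\le(1-1/R)\mu_r$. For Gaussian errors, $K_r\le k$ for every positive integer $k$ with*

$$
pk\log(k/r)\ge(b-1)L+C(k+b\log R).
$$

*(b) Let $\mu_j=j^{-p}$, except that $\mu_{r-b+1}=\dots=\mu_r=r^{-p}$. This spectrum satisfies the assumptions of (a). For Gaussian errors and for all bounded errors, $K_r\ge k$ whenever $r<k\le d$ and*

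$$
pk\log(k/r)\le(b-1)L-C(k+b\log R).
$$

*Proof.* Implicit constants depend only on $p$. We use $1-u^p\ge\min\{p,1\}(1-u)$ on $[0,1]$. For large $C$, we also have $\varepsilon\le\mu_rR^{-p-8}$.

(a) The hypothesis forces $k\ge3r$ if $C$ is large. Gaussian errors almost surely give $P_d=I$, so we may assume $k<d$. Take $S=\{1,\dots,k\}$. For $i\le r$ and $h>k$, Lemma 3.1 gives

$$
V_i-V_h\ge\sum_{g\le k,\ g\ne i}\vartheta_g-5\log R,\qquad
\vartheta_g=\log\frac{|\tilde\mu_i-\tilde\mu_g|}{\mu_g+2R\varepsilon}.
$$

Call $g$ *close* if $|\mu_g-\mu_i|<R^{-2}\max(\mu_g,\mu_i)$. Close indices are at most $r$, and by (5.4) any two differ by less than $b$. Every other index satisfies $|\tilde\mu_i-\tilde\mu_g|\ge|\mu_i-\mu_g|/2$. We divide the sum into four groups.

1. There are at most $b-1$ close indices other than $i$. By Lemma 3.1(b), each has $\vartheta_g\ge-L-\log(\mu_i/\mu_r)-7\log R$.

2. There are at most $2b$ other indices with $|g-i|<b$. Each has $\vartheta_g\ge-3\log R$.

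3. If $|g-i|\ge b$ and $g\le2r$, then (5.4) gives
$$
\vartheta_g\ge\log\frac{|g-i|-b+1}{2r}-O(1).
$$
Each numerator occurs at most twice, so these terms sum to at least $-O(r)$.

4. If $2r<g\le k$, both $\mu_g$ and $2R\varepsilon$ are at most $\mu_r(2r/g)^p$. Hence
$$
\vartheta_g\ge\log\frac{\mu_i}{\mu_r}+p\log\frac g{2r}+\log\frac{g-2r}g-O(1).
$$
Since $\prod_{2r<g\le k}g/(g-2r)=\binom k{2r}\le2^k$, these terms sum to at least
$$
(k-2r)\log(\mu_i/\mu_r)+pk\log(k/r)-O(k).
$$

As $k-2r\ge b$, adding the groups gives

$$
V_i-V_h\ge pk\log(k/r)-(b-1)L-O(k+b\log R).
$$

Lemma 3.3(b) proves the claim.

(b) We have $\mu_j\le j^{-p}$ and $\mu_i\ge(i+b-1)^{-p}$, which gives (5.4). All levels are resolved for large $C$.

In Theorem 4.1, take $c_j=1$ for the eigenvalues $\mu_{r+1},\dots,\mu_k$. Then $N=k-r$, $F_s\le pk\log(k/r)$, $\bar c=b$ and $\log(\nu_s/\nu_J)\le p\log R$. Moreover,

$$
\kappa\le2\sum_{v=1}^k\log\frac{k}{\min\{p,1\}\,v}+O(b\log R)=O(k+b\log R).
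$$

Thus $\Delta=O(k+b\log R)$, and Theorem 4.1(a) and (c) apply. ∎

If $bL=O(r)$, part (a) gives $K_r=O(r)$, so small multiplicities cost at most a constant factor. If instead $bL/r\to\infty$ and $L/\log R\to\infty$, the worst-case capture time is

$$
(1+o(1))\,\frac{(b-1)L}{p\log(bL/r)},
$$

provided $d$ is at least this large. For $b=r$, the count is $(1+o(1))(r-1)L/(p\log L)$. On these spectra, a bound of order $rL$ can therefore be improved by a factor of order $\log L$. No perturbation of norm $\varepsilon$ does better, even if it is designed with knowledge of $A$ and $y$.

## 6 Conclusion

Symmetry can prevent exact Q-GKB from converging to the posterior. Gaussian errors restore convergence, with a delay that we determined for geometric decay, for a separable Gaussian blur, and in the worst case for algebraic decay. For geometric decay with fixed multiplicity the delay is additive, which offers an explanation for the good behaviour reported in [1]. For large multiplicities, the step count can exceed the LIS dimension by a factor of order $L/\log L$.

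The results concern the model (3.1). We have not analyzed a particular floating-point implementation or rerun the experiments of [1]. Actual rounding errors need not be Gaussian, although the lower bounds for bounded errors apply whenever they fit (3.1). The iteration without reorthogonalization, and sharp delay laws for block versions, remain to be studied.

## Appendix A Proof of Lemma 3.1

The events $\|\xi\|\le R$ and $\min_j\|\Pi_j\xi\|\ge R^{-2}$ each fail with probability at most $d/R^2\le1/R$. For bounded errors, their intersection is the regular event.

**The matrix $E$ for bounded errors.** Put $\tilde f_k=(I-P_k)f_k$ and

$$
E=\sum_k(\tilde f_kq_k^\top+q_k\tilde f_k^\top),
$$

summing over all basis vectors generated. Then $\|E\|_F\le2\sqrt d\,\varepsilon\le R\varepsilon$. Since $\tilde f_i^\top q_k=0$ for $i\ge k$, we have $(I-P_k)Eq_k=\tilde f_k$. Thus (3.1) is the exact Lanczos process for $A+E$, including at a breakdown.

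**The matrix $E$ for Gaussian errors.** Let $Z$ be symmetric and independent of $\xi$, with independent $\mathcal N(0,1)$ entries above the diagonal and $\mathcal N(0,2)$ entries on it. Run the exact Lanczos process on $A+E$, where $E=\varepsilon Z/\sqrt d$.

Conditional on $\xi$ and $Zq_1,\dots,Zq_{k-1}$, the vector $q_k$ is determined. By orthogonal invariance and induction, the compression of $Z$ to the complement of $q_1,\dots,q_{k-1}$ has the same Gaussian law in the smaller dimension. Hence $(I-P_k)Eq_k$ is conditionally $\mathcal N(0,\varepsilon^2(I-P_k)/d)$. The basis therefore has the law prescribed by (3.1), and we use this realization. Since $\mathbb E\|E\|_F^2=(d+1)\varepsilon^2$, the bound $\|E\|_F\le R\varepsilon$ fails with probability at most $2/R$.

**Part (a).** Weyl's inequality gives the eigenvalue bound, and then $\|Az_i-\mu_iz_i\|\le2R\varepsilon$. Both $z_i^\top Az_i$ and $\|Az_i\|$ are therefore within $2R\varepsilon$ of $\mu_i$. Since $\|\psi(A)z_i\|^2=z_i^\top Az_i+\|Az_i\|^2/\lambda$,

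$$
\psi\big((\mu_i-2R\varepsilon)_+\big)\le\|\psi(A)z_i\|\le\psi(\mu_i+2R\varepsilon). \tag{A.1}
$$

Now use $|\omega_i|\le\|\psi(A)z_i\|\,\|\xi\|$.

**Part (b).** Conditional on $Z$, the variable $\omega_i$ is centered Gaussian with standard deviation $\|\psi(A)z_i\|$. Except with probability $1/R$, we have $|\omega_i|\ge R^{-2}\|\psi(A)z_i\|$ for all $i$. Together with (A.1), this gives the lower bound on $|\omega_i|$.

For the gaps we use Minami's estimate [14, 15]. Add to a fixed symmetric $d\times d$ matrix a diagonal matrix whose entries are independent and identically distributed with density at most $\varrho$. Then an interval of length $h$ contains at least two eigenvalues with probability at most $(\pi\varrho dh)^2$.

Conditioning on the off-diagonal entries of $Z$, this probability is at most $d^3h^2/\varepsilon^2$ for $A+E$. Consider intervals of length $h=2R^{-6}\varepsilon$ whose left endpoints run through each $[\mu_i-R\varepsilon,\mu_i+R\varepsilon]$ with spacing $R^{-6}\varepsilon$. There are at most $3R^8$ such intervals. If $\|E\|_2\le R\varepsilon$, every pair of eigenvalues at distance less than $R^{-6}\varepsilon$ lies in one of them. A union bound gives probability at most $3R^8\cdot4R^{-9}=12/R$. The total failure probability is below $20/R$.

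**Part (c).** Only the last assertion remains. Let $\widetilde\Pi_j$ project onto the span of the $z_i$ in level $j$. For $i\ne j$, the resolution assumption gives $|\nu_i-\nu_j|\ge\max(\nu_i,\nu_j)/R$. The identity $(A+E-\nu_iI)\Pi_i=E\Pi_i$, valid for every $i$, therefore implies

$$
\|\widetilde\Pi_j\Pi_i\|_2\le\frac{2R^2\varepsilon}{\max(\nu_i,\nu_j)}\quad(i\ne j),\qquad
\|(I-\widetilde\Pi_j)\Pi_j\|_2\le2R^{-6}.
$$

Also, $\psi(\nu_i)\le\psi(\nu_j)\max(\nu_i,\nu_j)/\nu_j$ and $\sum_i\|\Pi_i\xi\|\le R^{3/2}$. Expanding $\hat y=\sum_i\psi(\nu_i)\Pi_i\xi$, we obtain

$$
\|\widetilde\Pi_j\hat y\|\ge\psi(\nu_j)\big[(1-2R^{-6})R^{-2}-2R^{-9/2}\big]\ge\tfrac12R^{-2}\psi(\nu_j).
$$

Level $j$ has at most $R$ indices, so one of them satisfies $|\omega_i|\ge R^{-3}\psi(\nu_j)$. ∎
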